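# Receding-Horizon Active Learning of Dynamics Without Resets: Consistency and Ackermannian Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the active learning rule of Miller, Thorpe, and Topcu, which sums model discrepancy and predictive uncertainty along a planned trajectory, applies one input, and replans. Their algorithm resets the system to a state of maximum variance, and their guarantee assumes that every episode samples a point of at least average variance. We ask whether the planner explores without this help. For finite, deterministic, strongly connected systems, we prove that it does: the learned model is consistent for every horizon and every strictly positive definite kernel. However, the time needed to find an error in the prior model has no primitive recursive bound. We prove Ackermannian upper and lower bounds on this time. In the lower bound, the mismodeled transition belongs to every optimal plan, and the delay occurs however ties are broken. Linearly decreasing stage weights give a polynomial bound.

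## I. Introduction

Data from a dynamical system must be collected along trajectories, so active learning of dynamics requires planning. A common choice is model predictive control (MPC) with an uncertainty score as its objective [1]–[4]. Miller, Thorpe, and Topcu [1] add the discrepancy between a Gaussian process (GP) estimate and an imperfect prior model to this score, in order to find the places where the prior is wrong.

The consistency argument in [1] does not analyze the planner. It takes the state-action space to be finite and assumes that each episode samples a pair whose variance is at least the average [1, Assumption 4]. This holds if an episode can start at any chosen pair, and the authors suggest that it is also reasonable for their planner. Many physical systems cannot be reset at will. We therefore ask: *left on a single trajectory, does the planner find the errors in its prior model, and how long can this take?*

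Existing guarantees concern other ways of executing a plan. OpAx [5] runs a policy for a full episode. The nonepisodic guarantee for SOMBRL [6] uses average-reward policies that are updated only after enough information has accumulated. The exploration phase in [7] uses an explicit constraint to reach informative states. Buisson-Fenet et al. [2] compare replanning with whole-plan execution numerically and note that replanning can be shortsighted.

Two other lines of work are close to ours. In economic MPC, Müller and Grüne [8] showed that a controller with a fixed stage cost can postpone a profitable move forever, even with arbitrarily long horizons. Schwenkel et al. [9] removed this effect by linear discounting, and we borrow their weights. In graph exploration, the planner with horizon one and an identity kernel matrix is the rule that takes the least-used outgoing edge. This rule and its relatives can take superpolynomial or exponential time [10]–[12]. We know of no larger lower bound for such rules, and no consistency theorem for the unmodified receding-horizon planner.

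Our main contribution is to show that postponement always ends, but can outlast every primitive recursive bound. Theorem 1 proves consistency without resets and without the average-variance assumption. Theorems 2 and 4 give Ackermannian upper and lower bounds on the time to detect a model error. Theorem 3 gives a polynomial bound under linear weights. The lower bound uses nested counters, a classical device for Petri nets [13]. Here the counters are sample counts, which never decrease, and the planner's own optimization must carry out every test on them.

Section II defines the setting. Section III proves the guarantees, and Section IV constructs the slow system.

## II. Preliminaries & Problem Statement

### A. Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be a finite state space and $\mathcal Z\subseteq\mathcal X\times\mathcal U$ a finite set of admissible pairs, with at least one at each state. We observe a single noise-free trajectory
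$$x_{t+1}=f(z_t),\qquad z_t=(x_t,u_t)\in\mathcal Z .$$
We regard $z=(x,u)$ as an edge from $x$ to $f(z)$. The learner has a prior model $f_0:\mathcal Z\to\mathcal X$. If $f_0\ne f$, the *detection time* is
$$T^*=\min\{t: f(z_t)\neq f_0(z_t)\}.$$

**Assumption 1.** The graph of $f$ is strongly connected.

We use the Ackermann hierarchy $A_1(n)=2n$, $A_{j+1}(n)=A_j^{(n)}(1)$, where the superscript denotes iteration. Thus $A_2(n)=2^n$, and $A_3(n)$ is a tower of $n$ twos. It is classical that $L\mapsto A_L(L)$ eventually exceeds every primitive recursive function.

### B. Gaussian Processes

Let $k$ be a kernel and $\Sigma$ its matrix on $\mathcal Z$.

**Assumption 2.** $\Sigma$ is positive definite.

This always holds for the RBF kernel. As in [1], the prior mean is replaced by the current estimate every $N$ steps, and all data are retained. With $\mu_0=f_0$ and $\bar\mu_t=\mu_{N\lfloor t/N\rfloor}$, the GP equations [14] are
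$$\mu_t(z)=\bar\mu_{t-1}(z)+\mathbf e_t^\top(\mathbf G_t+\lambda_tI)^{-1}\mathbf k_z,$$
$$\sigma_t^2(z)=k(z,z)-\mathbf k_z^\top(\mathbf G_t+\lambda_tI)^{-1}\mathbf k_z .$$
Here $\mathbf G_t$ is the Gram matrix of $z_0,\dots,z_{t-1}$. The entries of $\mathbf k_z$ are $k(z_i,z)$, and the rows of $\mathbf e_t$ are the residuals $f(z_i)-\bar\mu_{t-1}(z_i)$. The regularization is either a constant $\lambda>0$ or the schedule $\lambda_t=t^{-2}$ of [1].

Let $\kappa$ be an upper bound on $\|\Sigma\|$ and $\|\Sigma^{-1}\|$, and also on $\lambda$ and $1/\lambda$ in the constant case. Let $n_t(z)$ count the samples of $z$ before time $t$. The posterior precision matrix is $\Pi=\Sigma^{-1}+\lambda_t^{-1}\operatorname{diag}(n_t)$, so
$$\big(\kappa+n_t(z)/\lambda_t\big)^{-1}\le\sigma_t^2(z)\le\lambda_t/n_t(z).\tag{1}$$

**Lemma 1.** Suppose $n_t\ge n\ge1$ on $S\subseteq\mathcal Z$, and let $R=\mathcal Z\setminus S$. Define $r=0$ on $S$ and $r(z)=[(\Pi_{RR})^{-1}]_{zz}^{1/2}$ on $R$. Then
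$$0\le\sigma_t^2-r^2\le\kappa^4\lambda_t/n,$$
and $r(z)^2\ge(\kappa+n_t(z)/\lambda_t)^{-1}$ on $R$.

*Proof.* Under the posterior, $r^2$ is the conditional variance given the coordinates in $S$. These coordinates have covariance at most $(\lambda_t/n)I$. The conditional mean on $R$ depends on them through $-(\Pi_{RR})^{-1}\Pi_{RS}$, which has norm at most $\kappa^2$. The law of total variance gives the first claim. The second follows from $[(\Pi_{RR})^{-1}]_{zz}\ge1/\Pi_{zz}$. ∎

### C. Receding-Horizon Active Sampling

The acquisition function of [1] is
$$\alpha_t(z)=\|\mu_t(z)-\bar\mu_t(z)\|+\beta_t^{1/2}\sigma_t(z),$$
where we assume $\inf_t\beta_t>0$. Safety constraints are absorbed into $\mathcal Z$.

To keep predicted states in $\mathcal X$, we round $\mu_t$ to a model $\hat f_t$, starting from $\hat f_0=f_0$. We keep the previous prediction unless a nearest state to $\mu_t(z)$ is closer by more than half the minimum distance between states. In that case we switch to that state.

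At time $t$, the planner chooses a walk $\zeta_0,\dots,\zeta_{H-1}$ from $x_t$ in the graph of $\hat f_t$ to maximize
$$\sum_{i=0}^{H-1}\alpha_t(\zeta_i),\tag{2}$$
and samples $z_t=\zeta_0$. We call such walks *plans*. The horizon $H\ge1$ is arbitrary ([1] takes $H=N$), and so is the tie-breaking rule.

For $t\le T^*$ all residuals vanish. Hence $\mu_t=\hat f_t=f_0$, and the planner maximizes the sum of the standard deviations.

## III. Active Sampling Without Resets

### A. Consistency Guarantee

We first show that the planner cannot remain among edges whose uncertainty it has exhausted. Given a model $g:\mathcal Z\to\mathcal X$ and rewards $r\ge0$, let $V_h(x)$ be the largest reward of a walk of length $h$ from $x$.

**Lemma 2.** Let $S$ be the edge set of a nonempty strongly connected subgraph of $g$, with states $\mathcal X_S$. Suppose some edge outside $S$ starts in $\mathcal X_S$. If $r=0$ on $S$ and $r\ge\rho>0$ elsewhere, then some $(x,u)\in S$ satisfies
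$$V_H(x)-V_{H-1}(g(x,u))\ge\rho/|\mathcal X|.$$

*Proof.* Let $\epsilon\ge0$ be the maximum of the left side over $S$. Following a path in $S$ and using $V_{H-1}\le V_H$ gives
$$V_H(x)\le V_{H-1}(b)+|\mathcal X|\epsilon\qquad(x,b\in\mathcal X_S).$$
It suffices to find $x,b\in\mathcal X_S$ with $V_H(x)\ge V_{H-1}(b)+\rho$.

Define the *depth* of a state as the least number of steps needed before an edge outside $S$ can be taken. All depths are finite, and they vanish outside $\mathcal X_S$. Choose $b\in\mathcal X_S$ of maximum depth $\ell$.

If $\ell\ge H-1$, then $V_{H-1}(b)=0$, and any $x\in\mathcal X_S$ of depth zero works. Otherwise, take an optimal walk of length $H-1$ from $b$. Its first $\ell$ edges lie in $S$. Deleting them leaves a walk of the same value from some $x\in\mathcal X_S$. Its endpoint has depth at most $\ell$, so we can append $\ell+1$ edges worth at least $\rho$. The new walk has length $H$. ∎

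**Theorem 1.** Under Assumptions 1 and 2, every pair is sampled infinitely often, for every $H$, $N$, and $f_0$ and for either regularization. Consequently $\max_z\sigma_t(z)\to0$ and $\mu_t\to f$.

*Proof.* Every function on $\mathcal Z$ belongs to the reproducing kernel Hilbert space of $k$. With $C_t=\sum_{i<t}k(z_i,\cdot)\otimes k(z_i,\cdot)$, each output coordinate satisfies
$$f-\mu_t=\lambda_t(\lambda_tI+C_t)^{-1}(f-\bar\mu_{t-1}).$$
After the last new pair is sampled, the range of $C_t$ is fixed. The displayed operator is a uniform strict contraction on that range and the identity on its orthogonal complement. Thus $\mu_t$ converges exponentially to a limit that equals $f$ at every sampled pair. In particular, the discrepancy decays exponentially, and $\hat f_t$ is eventually a fixed model $g$ that is correct at every sampled pair.

Let $S$ consist of the pairs sampled infinitely often. It is strongly connected. Suppose $S\neq\mathcal Z$. By Assumption 1, some edge outside $S$ starts in $\mathcal X_S$. We claim that all sufficiently late plans are optimal for one fixed reward $r\ge0$ that vanishes exactly on $S$.

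For constant $\lambda$, Lemma 1 shows that $\beta_t^{-1/2}\alpha_t$ converges to such a reward. There are finitely many plans, so the claim follows.

For $\lambda_t=t^{-2}$, apply (1), together with Lemma 1 for the set of all sampled pairs. This gives
$$\beta_t^{-1/2}\alpha_t=r'+t^{-1}r''+o(t^{-1}).$$
Here $r'\ge0$ is positive exactly on the pairs never sampled, and $r''\ge0$ exactly on the remaining pairs outside $S$. Late plans are therefore lexicographically optimal for $(r',r'')$. Hence they are optimal for $r=r'+\eta r''$ with a small fixed $\eta>0$.

Every edge of $S$ thus begins an optimal plan for $r$, contradicting Lemma 2. So $S=\mathcal Z$, and the limits follow from (1) and the first paragraph. ∎

The permanent waiting in [8] is impossible here because the worthless edges are exactly those that the planner keeps using.

### B. Upper Bound on the Detection Time

**Theorem 2.** Under Assumptions 1 and 2, with constant $\lambda$ and $f_0\ne f$,
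$$T^*<A_{2|\mathcal Z|-1}(t_0),\qquad t_0=\lceil8\kappa^6H^2|\mathcal X|^2\rceil .$$

*Proof.* We prove the following by induction on $j<|\mathcal Z|$: if $t\ge t_0$ and $A_{2j+1}(t)\le T^*$, then more than $j$ distinct pairs are sampled during $[t,A_{2j+1}(t))$. The case $j=|\mathcal Z|-1$ implies the theorem, and the case $j=0$ is immediate.

For $j\ge1$ and $t\ge8$,
$$A_{2j-1}^{(t^2)}(t)\le A_{2j}(t^2+t)\le A_{2j+1}(t).$$
The interval therefore contains $t^2$ consecutive subintervals, each of which samples at least $j$ distinct pairs. If the claim fails, all of them sample exactly the same set $S$ of $j$ pairs, and $S$ is strongly connected.

Throughout the last subinterval, the counts on $S$ are at least $t^2-1$. The other counts are fixed and at most $t$. Lemma 1 supplies a fixed reward $r$, at least $\rho=(\kappa(1+t))^{-1/2}$ outside $S$, with
$$0\le\sigma-r\le\kappa^{5/2}(t^2-1)^{-1/2}.$$
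Every edge of $S$ then begins a plan whose suboptimality for $r$ is at most $H\kappa^{5/2}(t^2-1)^{-1/2}<\rho/|\mathcal X|$. This contradicts Lemma 2 with $g=f_0$. ∎

### C. Linearly Decreasing Weights

For comparison, we analyze the weights of [9].

**Theorem 3.** In the setting of Theorem 2, let $H\ge2|\mathcal X|$ and replace (2) by $\sum_i(H-i)\alpha_t(\zeta_i)$. Then $T^*\le196\,\kappa^4H^4|\mathcal Z|$.

*Proof.* For $t\le T^*$, let $J_t\le H^2\sqrt\kappa$ be the optimal value of $\sum_i(H-i)\sigma_t(\zeta_i)$. A shortest path to a mismodeled pair is predicted correctly up to that pair. By (1), this gives $J_t\ge H/(2\sqrt\kappa)$. So the optimal plan has $\sum_i\sigma_t(\zeta_i)\ge1/(2\sqrt\kappa)$.

The rank-one variance update gives $\sigma_t^2(z)-\sigma_{t+1}^2(z)\le\sigma_t^2(z)\sigma_t^2(z_t)/\lambda$. Hence $\sigma_t(z)-\sigma_{t+1}(z)\le\kappa\sigma_t(z_t)$. Shifting the plan by one step raises each remaining weight by one, so for $t<T^*$,
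$$J_{t+1}\ge J_t+\tfrac1{2\sqrt\kappa}-2\kappa H^2\sigma_t(z_t).$$
By (1) and $\sigma_t\le\sqrt\kappa$, we have $\sum_{t<T}\sigma_t(z_t)\le3\sqrt{\kappa|\mathcal Z|T}$. Summing gives $T\le14\kappa^2H^2\sqrt{|\mathcal Z|T}$ for $1\le T\le T^*$. ∎

## IV. A System with Ackermannian Detection Time

The system has $L\ge2$ levels. Each level alternates between two activities, as directed by the level above. In one, it circles a cycle $U_j$ until its counts catch up with those of the lower levels. In the other, the low uncertainty of $U_j$ makes the way forward unattractive, so the planner reruns the lower levels many times. Each level thereby iterates the growth function of the level below.

### A. Construction

For $0\le j\le L$, put
$$p_j=2^{j+3}L+2,\qquad h_j=p_j-4(L-j)-3,\qquad q_j=h_j-1 .$$
Then $p_j$ is even, $h_j$ is odd, and
$$p_j=2p_{j-1}-2,\qquad h_j=p_{j-1}+h_{j-1}+2.$$
Set $H=p_L+2$ and $K=H^{10}+1$. A *bundle* consists of $K$ parallel edges.

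Begin with the *line* $0\to1\to\dots\to p_L$. The only edge out of $p_L$ is $z^*$. The prior sends $z^*$ to $0$, whereas $f(z^*)=1$. The prior is correct elsewhere, and $x_0=1$.

For $2\le j\le L$, level $j$ has the following parts. The states $y_j$ and the interiors of all added paths are new.

| Part | Description |
|---|---|
| $E_j$ | The line segment from $p_{j-1}$ to $q_j$, and a return edge $q_j\to p_{j-1}$ |
| $S_j$ | A bundle replacing the line edge $q_j\to h_j$ |
| $D_j$ | A path of length $p_{j-2}+h_{j-1}+1$ from $y_{j-1}$ to $h_j$ |
| $B_j$ | A path of length $2$ from $h_j$ to $1$ |
| $U_j$ | A cycle of length $p_{j-1}$: the line segment from $h_j$ to $p_j$, an edge $p_j\to y_j$, and a return path to $h_j$ |

At the top, $U_L$ is only the segment.

Level 1 has four parts. They are the cycle $U_1$, the segment $W$ from $0$ to $h_1$, a path $P$, and a bundle $P'$. Let $v$ be the state before $h_1$ on the return path of $U_1$. The path $P$ runs from $h_1$ to $v$, has length $h_1$, and has a bundle as its last step. The bundle $P'$ runs from $v$ to $0$.

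The resulting graph is strongly connected and has at most $(L+2)K$ edges. Write $\mathcal G_j$ for the edges of levels $1,\dots,j$.

We take $\lambda=1/2$ and a diagonal kernel. Each sample of $z$ then adds 2 to its *precision* $\nu(z)=\sigma_t^{-2}(z)$. Let $M_L=K^{20}$ and $M_{j-1}=M_j^{50}$. The initial precisions are:

- $1$ on $z^*$;
- $M_j$ on $S_j$, $KM_j$ on $D_j\cup B_j$, and $M_{j-1}$ on $E_j\cup U_j$, for $j\ge2$;
- $M_1$ on the two bundles of level 1, and $KM_1$ on its other edges.

All precisions are odd at all times.

We inspect the process only at the states $0,1,v,h_j,p_j,q_j,y_j$ used above. A *move* takes it from one such state to the next. The planner always uses a least-sampled edge of a bundle, so we assign a bundle the precision of that edge. It rises by 2 every $K$ uses. For a path or cycle, $r(\cdot)$ denotes the sum of $\nu^{-1/2}$ along it.

We track the following quantities:

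- $m_j$ and $u_j$, the least precisions on $\mathcal G_j$ and on $U_j$;
- $b_j$, the precision on $B_j$;
- $a_j=KM_j+2+2\sum_{i\ge j}(\text{number of traversals of }B_i)$ for $2\le j\le L$, with $a_{L+1}=2$;
- $c$ and $\pi$, the precisions of the first edges of $W$ and $P$;
- $u'$, the least precision on $U_1$ excluding the edge $v\to h_1$.

Between two uses of $S_j$ or $D_j$, some $B_i$ with $i\ge j$ is traversed. Hence
$$b_j,\ \nu(D_j),\ K\nu(S_j)\le a_j.\tag{3}$$
For $2\le j<L$, the minimum $u_j$ is attained on the return path. The least precision on $W$ is $c$. Except when the state is $0$, the bundles of $P$ and $P'$ have precisions in $(\pi/K-2,\pi/K]$ and $(c/K-2,c/K]$, respectively.

### B. Decisions of the Planner

The edge $z^*$ is worth 1, while any $H$ other edges are together worth less than $1/3$. It is within the horizon initially, and it remains so after the first step of any plan that contains it later. Thus **every optimal plan up to time $T^*$ contains $z^*$**, and we consider only such plans.

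The *tail* of a plan is the part after $z^*$, and it starts at $0$. The *slack* of a state is $H$ minus the length of a shortest walk from it that ends with $z^*$. The slack is $i+1$ at line state $i$, $p_{j-1}$ at $y_j$, and $h_1$ at $v$. The choices that lengthen the route to $z^*$ have the following costs.

| Choice | Cost |
|---|---|
| Return edge at $q_j$ | $h_{j-1}+2$ |
| $B_j$ at $h_j$, or $P$ when $j=1$ | $h_j+1$ |
| The *turn* $p_j\to y_j$ | $p_{j-1}$ |
| $P'$ at $v$ | $h_1$ |

The costs paid before $z^*$, plus the tail length, equal the initial slack. A tail of length at most $p_j$ stays in $\mathcal G_j$. Let $\Theta_j$ be the largest value of a tail of length $p_{j-1}$. Then
$$\Theta_1\le Hc^{-1/2},\qquad\Theta_j\le Hm_{j-1}^{-1/2}\quad(j\ge2).\tag{4}$$

The advantage of the detour $D_j$ over the line is
$$g_j=r(D_j)-r(S_j)-r(\text{segment of }E_j).$$
Call $D_j$ *open* if $g_j>0$ and *closed* otherwise. Initially all detours are closed. By convention, so is the nonexistent $D_{L+1}$. A parity argument keeps $g_j$ away from zero.

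**Lemma 3.** $|r(D_j)-r(S_j)|\ge a_j^{-2}$ and $|g_j|\ge a_j^{-14}$.

*Proof.* Write the three terms of $g_j$ as $X=k_1/\sqrt{\nu_1}$, $Y=1/\sqrt{\nu_2}$, and $Z=k_3/\sqrt{\nu_3}$. The lengths $k_1,k_3\le H$ are even, the $\nu_i$ are odd, and $X+Y+Z\le1$.

The number $\nu_1\nu_2(X^2-Y^2)$ is an odd integer. With (3), this proves the first bound.

The product of the four numbers $Y\pm X\pm Z$ is $(Y^2-X^2-Z^2)^2-4X^2Z^2$. Multiplying it by $(\nu_1\nu_2\nu_3)^2$ gives an odd integer, so $|g_j|\ge(\nu_1\nu_2\nu_3)^{-2}$. This suffices if $\nu_3\le a_j^5$. Otherwise, $|g_j|\ge a_j^{-2}-Ha_j^{-5/2}\ge a_j^{-14}$. ∎

We will maintain three invariants for $2\le j\le L$, all of which hold initially:

- **(I1)** $m_{j-1}\ge a_j^{30}$.
- **(I2)** $a_j\le2b_j\le18u_j\le36H^2\nu(z)$ for all $z\in E_j$.
- **(I3)** $r(D_j)\le1.2\,r(S_j)$.

Invariant (I1) is trivially true for $j=L+1$ as well. Define
$$\epsilon_j=H\max\{\nu(z)^{-1/2}:z\in\mathcal G_{j-1}\cup E_j\cup U_j\}.$$
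This bounds the total contribution of those edges to any plan. By (I1), (I2), and (3),
$$\epsilon_j\le6H^2a_j^{-1/2}\le r(S_j)/100.\tag{5}$$

We say that the planner *advances* when it follows the line. After it advances at $h_L$ it has no choice before $z^*$, so our analysis stops there.

**Lemma 4.** Suppose (I1)–(I3) hold. If $D_{j+1}$ is open, the planner obeys these rules.

- **(O1)** It advances at $h_j$ and, if $j\ge2$, at $p_{j-1}$.
- **(O2)** If $j\ge2$, it advances at $q_j$ only if $r(E_j)\le\Theta_j$.
- **(O3)** At $y_j$, it takes $D_{j+1}$ only if $r(U_j)\le\Theta_j$, and the return path only if $r(U_j)\ge\Theta_j$.

If $D_{j+1}$ is closed, the planner does not enter it. It then obeys (C1)–(C3) if $j\ge2$, and (C4)–(C5) if $j=1$.

- **(C1)** It advances at $q_j$ and, if $j<L$, at $p_j$.
- **(C2)** It advances at $p_{j-1}$ only if $r(D_j)\le r(S_j)+\epsilon_j$.
- **(C3)** At $h_j$, it takes $B_j$ if $b_j^{-1/2}>\epsilon_j$, and only if $b_j\le4\nu(h_j\to h_j+1)$.
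- **(C4)** At $h_1$, it advances only if $H^2\pi\ge K\min(c,u_1)$, and takes $P$ only if $\pi\le4Ku'$.
- **(C5)** It takes $v\to h_1$ only if $Ku_1\le H^2c$.

*Proof.* Apart from $p_j$, each state in these rules has slack at most $h_j+1$. Its plans can afford no costly choice above level $j$, and their tails stay in $\mathcal G_j$. For $j<L$, such a plan therefore has only two possible routes outside $\mathcal G_j$: the line from $p_j$, or $D_{j+1}$ followed by the line. Their values differ by
$$|g_{j+1}|\ge a_{j+1}^{-14}>Hm_j^{-1/2}.$$
Both routes are affordable. So an optimal plan contains $D_{j+1}$ exactly when it is open, and we restrict attention to such plans.

*(O1).* The other choice at either state leaves too little slack to turn at $p_j$.

*(O2).* A plan that advances can turn only once, and it has a tail of length $h_{j-1}+2<p_{j-1}$. Replacing this tail by an initial lap of $E_j$ gives another plan.

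*(O3).* The two candidates differ by a lap of $U_j$ versus a tail of length $p_{j-1}$.

For (C1)–(C3), let $V$ be the value of the line from $p_j$ through $z^*$. The *straight plan* follows the line both before and after $z^*$.

*(C1).* At $q_j$, the straight plan contains $S_j$ twice. The return edge leaves slack $p_{j-1}$. A plan that starts with it therefore crosses $S_j$ or $D_j$ once, cannot afford $B_j$, and has its tail in $\mathcal G_{j-1}$. By (I3) and (5), its value is at most $V+1.2r(S_j)+\epsilon_j<V+2r(S_j)$.

At $p_j$, the straight plan is worth at least $V+r(S_j)$. Turning leaves slack $p_{j-1}-1$. This allows no further costly choice at or beyond $h_j$ and confines the tail to $\mathcal G_{j-1}$. Since $g_{j+1}<0$, a plan that turns is worth at most $V+\epsilon_j$.

*(C2).* Turning into $D_j$ gives at least $V+r(D_j)$. A plan that advances cannot afford to return and then turn, because $h_{j-1}+2+p_{j-2}>p_{j-1}+1$. It cannot afford $B_j$, and its tail lies in $\mathcal G_{j-1}\cup E_j$. Its value is at most $V+r(S_j)+\epsilon_j$.

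*(C3).* Taking $B_j$ uses all the slack and gives at least $V+r(S_j)+2b_j^{-1/2}$. Before $z^*$, a plan that advances uses only $U_j$ and the edges counted in $V$. Its tail has length at most $h_j+1$, and there are two cases.

- If the tail reaches $h_j$, it does so along the line. It then contains $S_j$, at most one edge of $B_j$, and no edge of $D_j$.
- Otherwise, it avoids $S_j$ and $B_j$ and contains at most $h_{j-1}+2\le\frac23|D_j|$ edges of $D_j$. By (I3), these are worth at most $0.8r(S_j)$.

So advancing gives at most $V+r(S_j)+b_j^{-1/2}+\epsilon_j$, which proves the first claim. For the second, the straight plan contains every edge of the $B_j$-plan except $B_j$, as well as a second copy of $h_j\to h_j+1$.

For the last two rules, let $V'$ be the value of the line from $h_1$ through $z^*$.

*(C4).* Taking $P$ uses all the slack and gives $V'+r(P)+r(v\to h_1)$, where $\sqrt{K/\pi}\le r(P)\le2\sqrt{K/\pi}$. A plan that advances adds to $V'$ only edges of $U_1\cup W$ and the first edge of $P$. These are worth at most $H\min(c,u_1,\pi)^{-1/2}$. Since $K>H^2$, the first claim follows. Comparing $P$ with a lap of $U_1$ shows that $P$ is taken only if $r(P)\ge(u')^{-1/2}$, which proves the second.

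*(C5).* Taking $P'$ gives at least $V'+\sqrt{K/c}$. Any other plan adds to $V'$ only edges of $U_1\cup W$, worth at most $H\min(c,u_1)^{-1/2}$. Again use $K>H^2$. ∎

### C. Growth of the Sample Counts

A *$j$-visit* is a maximal period in which only edges of $\mathcal G_j$ are sampled. Since $g_{j+1}$ is constant during it, we call the visit open or closed according to the status of $D_{j+1}$. A closed $j$-visit is *fresh* if it is the first $j$-visit or the previous one was open. We add a fourth invariant, which holds for the first visits:

- **(I4)** For $j\ge2$, every fresh $j$-visit begins with $m_{j-1}\ge a_j^{40}$.

We argue by induction on the number of moves. *In Lemmas 5–7 we assume that (I1)–(I4) held before each move made so far.* The proof of Theorem 4 closes the induction.

By (C1) and (O1), a return edge at $q_{j+1}$ is always followed by advancing at $p_j$. The trajectory therefore re-enters $\mathcal G_j$ only after some $B_i$ with $i>j$. Thus each $j$-visit starts at state 1, and at most $a_{j+1}/2$ of them have begun.

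For $j\ge2$, Lemma 4 gives the form of a visit.

- An open $j$-visit consists of one $(j-1)$-visit, then edges of $E_j$, one use of $S_j$, and edges of $U_j$. It leaves $b_j$ unchanged.
- A closed $j$-visit consists of *rounds*. Each round has a $(j-1)$-visit and then a crossing to $h_j$, by $D_j$ or along the line. Every round but the last ends with $B_j$. The visit leaves $u_j$ unchanged.

**Lemma 5.** Invariants (I2) and (I3) hold after the latest move. Moreover, a fresh $j$-visit begins with $u_j\ge m_{j-1}/H^2$ if $j\ge2$, and with $u_1\ge c/H^2$ if $j=1$.

*Proof.* We check the three inequalities of (I2) in order.

First, $a_j-b_j\le a_{j+1}$. A move raises $a_{j+1}$ by at most 2, and beforehand $a_{j+1}^{30}\le m_j\le b_j$. So $a_j\le2b_j$.

Second, each traversal of the segment of $U_j$ is followed by the return path or by the end of a $j$-visit. The precision of the segment is therefore at most $u_j+a_{j+1}\le2u_j$. By (O1) and (C3), any use of $B_j$ leaves $b_j\le8u_j+2\le9u_j$.

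Third, $u_j$ increases only in an open visit, after the use of $S_j$. Neither $\Theta_j$ nor $r(E_j)$ changes in between. By (O2) and (O3),
$$r(E_j)\le\Theta_j\le r(U_j)\le Hu_j^{-1/2}$$
just before the increase. Afterwards, $u_j\le2H^2\nu(z)$ for all $z\in E_j$.

For (I3), consider the last moment at which $r(D_j)\le1.01r(S_j)$. This inequality holds initially. By (C2) and (5), it also holds just before every use of $S_j$ in a closed visit. An open visit uses $S_j$ only once. So $\nu(S_j)$ has since grown by at most $2+a_{j+1}$, which is less than one percent by (I1). As $r(D_j)$ never increases, (I3) follows.

Finally, $g_{j+1}$ decreases only when $D_{j+1}$ is traversed. An open visit that precedes a fresh one must therefore have ended by entering $D_{j+1}$. Now apply (O3) and (4). For the first visit, use the initial precisions. ∎

**Lemma 6.** After $i\ge1$ completed fresh 1-visits, $m_1\ge2^{i-1}$.

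*Proof.* We first show that $\pi\le5H^2c$ whenever the state is $h_1$. Initially $\pi=c$. The path $P$ is used only in closed visits. By (C5), each use is followed by one of three events:

1. The planner takes $P'$, which raises $c$ by 2.
2. It takes $v\to h_1$ while $K\nu(v\to h_1)\le H^2c$.
3. It takes $v\to h_1$ while $Ku'\le H^2c$.

After the third event, (C4) gives $\pi\le4H^2c+2$. Events of the first kind add at most $c$ to $\pi$ in total. The same is true of the second kind, because each raises $\nu(v\to h_1)$ by 2 from a value below $c$. Thus $\pi\le4H^2c+2+2c\le5H^2c$.

Now consider a fresh visit that begins with $c=c_0\ge K$. It cannot end without advancing at $h_1$. At that moment, Lemma 5 and (C4) give
$$\pi\ge Kc_0/H^4,\qquad c\ge Kc_0/(5H^6)\ge2c_0.$$
Together with $u_1\ge c_0/H^2$, these bounds give precision at least $c_0/K$ on every edge of level 1, including the bundles. The $i$th fresh visit has $c_0\ge2^{i-1}K$. ∎

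**Lemma 7.** Consider a fresh $j$-visit with $j\ge2$. Let $M$ and $Q$ be the initial values of $m_{j-1}$ and $H^2u_j$, so that $Q\ge M$. The visit continues at least until $a_j>Q^{1/30}$. Whenever $M^{1/30}<a_j\le Q^{1/30}+2$ during the visit,
$$m_{j-1}\ge A_j(n)^{40},\qquad m_j\ge n,\qquad\text{where }n=\lceil a_j^{3/4}\rceil.\tag{6}$$
In particular, if $M\ge n_0^{40}$ for an integer $n_0\ge1$, a completed visit ends with $m_{j-1}\ge A_j(n_0)^{40}$ and $m_j\ge n_0$.

*Proof.* In a round with $a_j\le Q^{1/30}$, invariants (I1) and (I2) give
$$\epsilon_j\le2H^3a_j^{-15}<a_j^{-2}.$$
By (3) and (C3), the round ends with $B_j$, which raises $a_j$ by 2. This proves the first claim.

In such a round, Lemma 3 gives $|r(D_j)-r(S_j)|>\epsilon_j$. Hence $D_j$ is open exactly when the odd integer
$$\Delta=|D_j|^2\nu(S_j)-\nu(D_j)$$
is positive. If $\Delta>0$, then (C2) forces the round to use $D_j$, and $\Delta$ falls by 2. If $\Delta<0$, the round uses $S_j$, and every $K$th such use raises $\Delta$ by $2|D_j|^2$.

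Group the rounds into maximal runs with the same sign of $\Delta$. Let $a^0$ be the initial value of $a_j$, and consider a moment covered by (6). By (I4), $a^0\le M^{1/40}\le n$. Since $|D_j|^2\le K$, initially $|\Delta|\le a^0$. The first run thus has at most $Kn$ rounds, and each later run has at most $K$.

We also have $a_j>M^{1/30}\ge K^{33}$, so $a_j\ge200Kn$. At least $(a_j-a^0)/2\ge99Kn$ rounds have therefore been completed. They include at least $41n$ complete negative runs that follow a positive run. Each of these begins with a fresh $(j-1)$-visit.

If $j=2$, Lemma 6 gives $m_1\ge2^{41n-1}\ge A_2(n)^{40}$.

If $j>2$, we use the last statement of the lemma for level $j-1$, by induction on $j$. After $n+1$ fresh $(j-1)$-visits,
$$m_{j-2}\ge\big(A_{j-1}^{(n+1)}(1)\big)^{40}.$$
One more such visit gives
$$m_{j-1}\ge A_{j-1}^{(n+1)}(1)=A_{j-1}(A_j(n))\ge2^{A_j(n)}\ge A_j(n)^{40},$$
where the last step uses $A_j(n)\ge n\ge400$.

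It remains to check that $m_j\ge n$. Each complete negative run raises $\nu(S_j)$, each positive run raises $\nu(D_j)$, and each round raises $b_j$. By (I2), the precisions on $E_j\cup U_j$ are at least $a_j/(36H^2)\ge n$. This proves (6).

The last statement follows by applying (6) when $a_j$ first exceeds $Q^{1/30}$, since then $n\ge Q^{1/40}\ge n_0$. ∎

**Theorem 4.** For every $L\ge2$, there is a system satisfying Assumptions 1 and 2, with $\lambda=1/2$ and
$$|\mathcal Z|,\,H\le2^{O(L)},\qquad\kappa\le2^{2^{O(L)}},$$
whose prior model is wrong at exactly one pair $z^*$. Under any tie-breaking rule, every plan chosen by (2) up to time $T^*$ contains $z^*$, and yet
$$T^*\ge A_L(L).$$
Hence no primitive recursive function of $|\mathcal Z|$, $H$, and $\lceil\kappa\rceil$ bounds the detection time.

*Proof.* The size bounds follow from the construction, with $\kappa=KM_1$. To close the induction, we verify (I1) and (I4) after the latest move. Fix $j\ge2$, and consider the period from the start of a fresh $j$-visit through the start of the next. Use $M$ and $Q$ from Lemma 7.

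While $a_j\le M^{1/30}$, invariant (I1) holds because $m_{j-1}\ge M$. In the range covered by (6), we have $m_{j-1}\ge2^{40n}\ge a_j^{40}$. Once $a_j$ exceeds $Q^{1/30}$, the bound (6) has held with $n\ge Q^{1/40}$. Since $2^n\ge n^{40}$, we have $m_{j-1}\ge Q^{40}$ from then on.

Within the period, all closed $j$-visits precede all open ones. The former preserve $u_j$ and the latter preserve $b_j$. By (I2),
$$a_j\le2b_j\le18Q/H^2\le Q$$
throughout. So $m_{j-1}\ge a_j^{40}$ for the rest of the period, including the start of the next fresh visit. This proves (I1) and (I4).

The whole trajectory before $T^*$ is one fresh $L$-visit, which begins with $m_{L-1}=M_L^{50}$. By Lemma 7, it ends with $m_{L-1}\ge A_L(M_L)^{40}$. Each sample raises one precision by 2, so
$$T^*\ge\tfrac12\big(A_L(M_L)^{40}-M_L^{50}\big)\ge A_L(L).\qquad∎$$

The lower bound also holds for the RBF kernel $\exp(-\gamma\|z-z'\|^2)$ with an initial dataset of size $2^{2^{O(L)}}$. Give each pair $(\nu(z)-1)/2$ initial samples, which reproduces our precisions when $\Sigma=I$. As $\gamma\to\infty$, we have $\Sigma\to I$. There are finitely many plans and finitely many histories of length $A_L(L)$. For large $\gamma$, every plan that is optimal after such a history is therefore also optimal for $\Sigma=I$, and Theorem 4 applies because it permits any tie-breaking.

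The example does not contradict [1], whose hypothesis fails at every step before $T^*$. The sampled variance is at most $1/M_L$, while the average is at least $1/|\mathcal Z|$. With linear weights and the same horizon, the planner reaches $z^*$ in fewer than $H$ steps. Scheduling $z^*$ one step earlier then gains 1, and all other terms total less than 1.

## V. Conclusion

On finite, deterministic, strongly connected systems, the receding-horizon sampler of [1] is consistent without resets or an assumption on the variances it encounters. Its worst-case detection time is nevertheless Ackermannian, whereas linear stage weights give a polynomial bound.

Our bounds match only at the level of this growth class: the index in the Ackermann hierarchy is $O(|\mathcal Z|)$ in Theorem 2 and $\Omega(\log|\mathcal Z|)$ in Theorem 4. The lower bound uses exact optimization, constant regularization, a horizon that grows with the system, and unequal initial variances. Sharp bounds for a fixed horizon remain open, as do extensions to process noise and continuous state spaces.

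## References

[1] K. S. Miller, A. J. Thorpe, and U. Topcu, "Active learning of dynamics using prior domain knowledge in the sampling process," arXiv:2403.17233, 2024.

[2] M. Buisson-Fenet, F. Solowjow, and S. Trimpe, "Actively learning Gaussian process dynamics," in *Learning for Dynamics and Control*, 2020.

[3] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," in *IEEE Conference on Decision and Control*, 2018.

[4] J. Arbelaiz, A. Arora, and J. W. Pillow, "Information-theoretic receding-horizon active learning of nonlinear dynamical systems," arXiv:2609.36712, 2026.

[5] B. Sukhija et al., "Optimistic active exploration of dynamical systems," in *NeurIPS*, 2023.

[6] B. Sukhija et al., "SOMBRL: Scalable and optimistic model-based RL," in *NeurIPS*, 2025.

[7] L. Boca de Giuli et al., "Goal-oriented safe active learning for predictive control using Bayesian recurrent neural networks," arXiv:2604.12542, 2026.

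[8] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[9] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118, 2022.

[10] S. Koenig and R. G. Simmons, "Easy and hard testbeds for real-time search algorithms," in *AAAI*, 1996.

[11] C. Cooper, D. Ilcinkas, R. Klasing, and A. Kosowski, "Derandomizing random walks in undirected graphs using locally fair exploration strategies," *Distributed Computing*, vol. 24, 2011.

[12] A. K. Akash et al., "Lower bounds for graph exploration using local policies," arXiv:1603.05944, 2016.

[13] E. W. Mayr and A. R. Meyer, "The complexity of the finite containment problem for Petri nets," *Journal of the ACM*, vol. 28, 1981.

[14] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.
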